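# PAYING FOR SHAPES: REUSE, NOISE, AND THE COST OF IRREGULAR DECISIONS IN DEEP CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boundary counts and slopes determine the cost of a periodic target, but can miss the cost of an irregular one exponentially. We identify the missing quantity for scalar piecewise-linear classifiers of arbitrary depth. The *reuse number* of a target counts its local label patterns, up to affine changes of coordinate, at the scale where they are most diverse. Under inverse-polynomial noise in every module, the minimum cost of every target equals its reuse number, up to polylogarithmic factors in cost and a logarithmic factor in risk. Without internal noise, the two are polynomially related. For $K$ smoothly spaced boundaries, the noisy cost is polylogarithmic when the region lengths form a geometric progression, and $K^{1/3}$ up to logarithms for every other spacing profile. A nearly cheapest architecture can be found in time polynomial in $K$, from a number of chosen labels nearly linear in its cost. For arbitrary label noise, a second learner comes within $\varepsilon$ of the best classifier of a given cost with a similar label budget. That learner extends to folding encoders in any fixed dimension whose hidden densities are bounded.

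## 1 INTRODUCTION

Depth lets a classifier handle many input regions with one computation. Composing $\log K$ tent maps produces $K$ equally spaced decision boundaries (Telgarsky, 2016), and other self-similar targets enjoy comparable savings (Daubechies et al., 2022). *No Free Topology* (Anonymous, 2027) prices the tent construction exactly, in a catalog of scalar modules with bounded gain and a noisy readout. For irregular targets it gives necessary piece and slope budgets, and it leaves open how to learn where a computation can be reused. We study *which property of an arbitrary target determines its cost*.

Pieces and slope cannot be that property. Both multiply under composition, so they certify only logarithmic cost. Consider two targets with $K$ alternating regions, all of length comparable to $1/K$. The lengths form a geometric progression in one and a nonconstant arithmetic progression in the other. The two have essentially the same piece and slope demands. We show that the first costs $(\log K)^{O(1)}$, whereas the second costs $K^{1/3+o(1)}$ when modules have inverse-polynomial noise.

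The explanation is that a scalar classifier pays for each distinct local shape. A short input interval moves affinely through the network until it meets a knot. Its label pattern is therefore an affine copy of a pattern surrounding that knot. Noise limits the number of scales that one knot can serve, which gives a lower bound. Conversely, intervals of similar shape can be folded onto a few representatives. Choosing the representatives at random preserves the input law on average, so errors add across scales instead of multiplying.

**Contributions.** We define the reuse number from the labels alone (Section 2). We prove that it characterizes the cost of every target, and compute it for all smooth spacing profiles (Section 3). We then give two learning algorithms: one recovers a nearly cheapest architecture, and the other attains nearly optimal error under arbitrary label noise (Section 4). Complete proofs appear in the appendix.

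## 2 DECISION STRUCTURE AND REUSE

Let $X$ be uniform on $[0,1]$, and let $y:[0,1]\to\{-1,1\}$ have at most $K\ge1$ sign changes. Logarithms have base two, and $\operatorname{clip}$ truncates to $[-1,1]$.

**Modules and noise.** Following Anonymous (2027), a *module* is a continuous map $q:\mathbb R\to\mathbb R$ with at most two affine pieces and Lipschitz constant at most two. A *chain* of cost $n\ge1$ composes $n$ modules. Pricing folds and gains differently changes cost by a constant factor. At noise level $0<\nu<1$, each module saturates and is then perturbed:

$$z_0=x,\qquad z_t=\operatorname{clip}(q_t(z_{t-1}))+\xi_t,\qquad \xi_t\sim\mathrm{Unif}[-\nu,\nu].\tag{1}$$

The prediction is $\operatorname{sign}(z_n+Z)$ with $Z\sim\mathrm{Unif}[-1,1]$, and all noises are independent. With $F=\operatorname{clip}(z_n)$, the risk is

$$\tfrac12\,\mathbb E[1-y(X)F(X)]=\tfrac12\,\mathbb E|y(X)-F(X)|.\tag{2}$$

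Write $C_\nu(y,r)$ for the least cost achieving risk at most $r$. The value $\nu=0$ denotes the original catalog, with neither internal noise nor saturation.

Our lower bound covers a larger class. A *spline chain* replaces each $\operatorname{clip}\circ q_t$ by any piecewise-affine map $p_t:\mathbb R\to[-1,1]$, without restrictions on slope or continuity. Its size is its total number of knots. A noisy chain of cost $n$ is a spline chain with at most $5n$ knots.

**Counting local shapes.** For $W=[a,b]$, set $y_W(u)=y(a+u(b-a))$. A *template* is a measurable function $g:[0,1]\to[-1,1]$. A *view* of $g$ is a function $g\circ\phi$, where $\phi:[0,1]\to[0,1]$ is affine with slope of magnitude at least $1/4$.

**Definition 1** (Reuse number)**.** Let $R_j(y,\varepsilon)$ be the least number of templates from which the dyadic intervals $W$ of length $2^{-j}$ can be assigned views $v_W$ with

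$$2^{-j}\sum_W\|y_W-v_W\|_1\le\varepsilon.$$

The reuse number is $R(y,\varepsilon)=\sup_{j\ge0}R_j(y,\varepsilon)$.

We call these intervals the *windows of level $j$*. Each window can serve as its own template, so $R_j\le2^j$. The definition mentions no architecture, and it requires no compatibility between different levels.

## 3 ARCHITECTURAL COST OF IRREGULAR DECISIONS

**Theorem 1** (Reuse law)**.** *There are absolute constants $c,c_0$ with the following property. For every target $y$ and $0<r<1/2$, put $L=\lceil\log(8K/r)\rceil$. If $0<\nu\le(r/K)^{c_0}$, then*

$$\frac{R(y,3r)}{c\log(1/(r\nu))}\ \le\ C_\nu(y,r)\ \le\ c\,L^4\,R\!\left(y,\frac r{4L}\right).\tag{3}$$

*More generally, for every $0<\nu<1$, a spline chain with $k$ knots and risk at most $r$ satisfies*

$$R(y,3r)\le1+k\big(\log(1/(r\nu))+2\big).\tag{4}$$

*For $\nu=0$, the upper bound in Eq. (3) holds, and $n=C_0(y,r)$ satisfies $R(y,3r)\le cn(n+\log(1/r))$.*

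When $\nu$ is a fixed power of $r/K$, every overhead in Eq. (3) is polylogarithmic in $K/r$. Affine reuse is thus the only source of substantial savings in a noisy scalar classifier.

**Independence of the catalog.** The lower bound allows arbitrary splines and free gain, while the upper bound uses only two-piece modules with charged gain. Hence a spline chain with $k\ge1$ knots and risk $r<1/(24L)$ can be replaced by a chain of cost $O(kL^4\log(1/(r\nu)))$ and risk at most $12rL$.

**Smoothly varying regions.** Let $\chi:[0,1]\to[0,1]$ be a $C^3$ bijection with $\chi'>0$. Write $\operatorname{sq}(t)=(-1)^{\lfloor t\rfloor}$, and define

$$y_K(\chi(s))=\operatorname{sq}(Ks),\qquad \kappa=\chi''/\chi'.$$

The boundaries lie at $\chi(i/K)$. The function $\kappa$ is constant exactly when $\chi$ is affine or exponential, in which case the region lengths form a geometric progression.

**Theorem 2** (Cube-root dichotomy)**.** *For every such $\chi$ there is $r_0>0$ with the following property. Fix $0<r\le r_0$ and $b>c_0$, set $\nu=K^{-b}$, and let $K\to\infty$.*

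- *(i) If $\kappa$ is constant, then $C_\nu(y_K,r)\le(\log K)^{O(1)}$.*
- *(ii) Otherwise, $\Omega(K^{1/3}/\log K)\le C_\nu(y_K,r)\le K^{1/3}(\log K)^{O(1)}$.*

*Constants may depend on $\chi,r,b$.*

The profile $\chi(s)=(s+s^2)/2$ gives the arithmetic progression of the introduction. The exponent comes from two competing counts. There are $1/\ell$ windows of length $\ell$, and about $K\ell^2$ shapes suffice to describe them. These counts meet at $\ell=K^{-1/3}$.

## 4 STRUCTURAL DISCOVERY

The templates in Definition 1 need not be supplied. Both algorithms below request labels at points chosen before any label is seen.

**Theorem 3** (Discovery of a nearly cheapest chain)**.** *Suppose $C_\nu(y,r)\le n$, where $0<\nu<1$ and $0<r<1/2$. For $0<\varepsilon<1/2$, put $N=n\log(1/(r\nu))$ and $L=\lceil\log(K/\varepsilon)\rceil$. Given these parameters, a randomized algorithm reads $O(NL^7\varepsilon^{-5})$ labels and runs in time $\operatorname{poly}(K/\varepsilon)$. It returns a chain of cost $O(NL^5\varepsilon^{-3})$ whose expected risk is at most $3rL+O(\varepsilon)$, at every noise level below a fixed power of $\varepsilon/K$.*

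**Unequal confidence and higher dimensions.** The factor $L$ in the risk disappears if the output need not be a chain. Let $X$ be uniform on $[0,1]^d$, with $d$ fixed. Let $h(x)=\mathbb E[Y\mid X=x]$ be arbitrary, where $Y\in\{-1,1\}$. Each query returns an independent label. For a power of two $M$, let $h_M$ be the average of $h$ over each grid cell of side $1/M$. We consider three comparison classes.

| | Class | $N_0$ |
|---|---|---|
| (a) | Scalar chains of cost at most $n$ at noise level $\nu>0$ | $n\log(2/\nu)$ |
| (b) | Scalar chains of cost at most $n$ with $\nu=0$ | $n^2$ |
| (c) | Folding encoders with $n$ stages and density bound $\rho$ | $n(n\rho)^d$ |

In class (c), each stage maps $\mathbb R^d$ to itself and is a similarity on each side of a hyperplane. Every state $z_0,\dots,z_n$ lies in $[-1,1]^d$ and has density at most $\rho$. The readout is a halfspace. A scaled orthogonal layer of width $d$ with absolute-value activations consists of $d$ such stages. The density bound relaxes the invariance assumption behind the conservation theorem of Anonymous (2027).

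**Theorem 4** (Agnostic learning at arbitrary depth)**.** *For each class, a randomized algorithm reads $N_0\cdot\operatorname{poly}(\log(MN_0),1/\varepsilon)$ labels and runs in time $\operatorname{poly}(M,N_0,1/\varepsilon)$. With probability at least $9/10$, the error of its classifier exceeds the infimum over the class by at most $\varepsilon+\|h-h_M\|_1$.*

For a deterministic scalar target, the last term is at most $K/M$. Thus a target of polylogarithmic cost is learned from polylogarithmically many labels, although it has $K$ boundaries.

The nearly linear dependence on $n$ in class (a) is necessary when $\nu$ is a small enough power of $1/n$ and $M\ge n$. Indeed, Lemma 1 below realizes every labeling of $k$ equal cells, to any fixed risk, at cost $O(k\log k)$. Learning a random such labeling takes $\Omega(k)$ queries.

## 5 CONCLUSION

The cost of a noisy scalar classifier is governed by the diversity of its target's local shapes. This quantity distinguishes targets that boundary counts and slopes treat alike, and it is insensitive to the choice of piecewise-linear catalog. The reusable shapes can be found from about as many labels as the architecture has modules.

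## GUIDE TO THE APPENDIX

Section A proves Theorem 1, Section B proves Theorem 2, and Section C proves Theorems 3 and 4. Sections D and E discuss earlier work and limitations. Null sets are ignored throughout.

## A PROOFS FOR THE REUSE LAW

### A.1 Knots supply templates

*Proof of the lower bounds in Theorem 1.* Fix a spline chain of depth $n$ and a level $j$. For a window $W$, let $W_t$ be its image under $x\mapsto z_t$, using the same noise for all $x\in W$. Stop at the first time $t$ at which one of the following occurs.

- *End:* $t=n$.
- *Cut:* the interior of $W_t$ contains a knot of $p_{t+1}$.
- *Collapse:* there is no such knot, and $|p_{t+1}(W_t)|<r\nu$.

The map $x\mapsto z_t$ is affine on $W$ up to this time. Whether we stop at $t$ depends only on $\xi_1,\dots,\xi_t$.

After a collapse, replace $F$ on $W$ by its value at the midpoint $x_W$. Given $\xi_1,\dots,\xi_t$, the laws of $z_{t+1}(x)$ and $z_{t+1}(x_W)$ are within total variation distance $r/2$. The conditional means of $F(x)$ and $F(x_W)$ therefore differ by at most $r$. Since $|y-F|=1-yF$, the modified score has expected $L^1$ error at most $3r$. Fix a realization of the internal noise for which its error is at most $3r$.

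After an end or a collapse, the modified score is monotone on $W$. It is then an average of $\{-1,1\}$-valued functions with at most one jump. The loss is affine, so one of these functions has no larger error. All of them are views of the single template $\operatorname{sign}(u-1/2)$.

After a cut at a knot $b$, choose $i$ with $2^{i-1}<|W_t|\le2^i$. Then $W_t$ occupies at least a quarter of $[b-2^i,b+2^i]$. The score on $W$ is a view of the remaining map $z_t\mapsto F$, restricted to that interval. This template depends only on $(t,b,i)$. For $t=0$, only one value of $i$ occurs. For $t\ge1$, we have $r\nu\le|W_t|\le2$, which leaves at most $\log(1/(r\nu))+2$ values. This proves Eq. (4), and taking $k\le5n$ gives the lower bound in Eq. (3).

For $\nu=0$, use $p_t=q_t$ and the collapse threshold $r2^{-n}$. The score then varies by at most $r$ on a collapsed window. There are at most $n$ knots, and all images have length at most $2^n$. Each knot therefore supplies $O(n+\log(1/r))$ templates. □

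### A.2 Implementing a routing

A *routing* of depth $D$ is a sequence of maps $\Phi_1,\dots,\Phi_D$. Each is defined on a nonempty finite family of subintervals of $[0,1]$ with disjoint interiors, called its pieces. On each piece it is affine, takes values in $[0,1]$, and has slope of magnitude at most four. The last map is constant on each piece, with values in $\{0,1\}$.

Put $x_0=x$ and $x_j=\Phi_j(x_{j-1})$. Call $x$ *$\gamma$-clear* if every $x_{j-1}$ lies in a piece of $\Phi_j$, at distance at least $2\gamma$ from its endpoints.

**Lemma 1** (Routing by folds)**.** *Let a routing have $P$ pieces in total, and let $0<\gamma\le1/4$. There is a chain of cost $O(P\log(1/\gamma))$ that predicts $2x_D-1$ with probability at least $1-\nu/2$ on every $\gamma$-clear input. This holds for $0\le\nu\le c'\gamma^24^{-D}/P$, where $c'>0$ is absolute.*

*Proof.* To implement one layer, translate its domain into $[2,3]$. Discard pieces shorter than $4\gamma$, and process the others from right to left.

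On the current piece $[c,e]$, choose a sign so that the translated branch $\Psi=\pm\Phi_j$ has slope $-s\le0$. Set $a=c+\gamma$ and $m=(c-\Psi(a))/\gamma\in[1/\gamma,4/\gamma]$. Define

$$A(z)=\begin{cases}z,&z\le a,\\ a+\frac sm(z-a),&z\ge a,\end{cases}\qquad B(z)=\begin{cases}z,&z\le c,\\ c-m(z-c),&z\ge c.\end{cases}$$

Then $B\circ A$ is the identity on $(-\infty,c]$ and equals $\Psi$ on $[a,\infty)$. It moves the clear points of the current piece into $[-1,1]$. It fixes the points of the remaining pieces and all points already moved. After the last piece, one absolute value corrects the signs.

The map $A$ is a module because $s/m\le1$. Implement $B$ as $2^{-k}B$ followed by $k=\lceil\log(4/\gamma)\rceil$ doublings. Along a clear trajectory all values lie in $[-3,3]$. Conjugating the whole construction by $z\mapsto z/4$ therefore avoids saturation, even with an error of $\gamma$ in the original units.

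While the accumulated error is at most $\gamma$, every $A$ and $B$ uses the intended branch. Each pair $(A,B)$ adds error $O(\nu/\gamma)$. Within a layer, only the pair that moves the point can amplify earlier error, and by a factor of at most four. The total error is thus $O(4^DP\nu/\gamma)\le\gamma$ for small $c'$.

Finally, center the output and double it five times. The resulting score has the right sign and magnitude at least $1-\nu$. □

### A.3 Folding onto random representatives

*Proof of the upper bound in Theorem 1.* Put $\varepsilon=r/(4L)$ and $R=R(y,\varepsilon)$. We construct independent random maps $S_1,\dots,S_L$ of $[0,1]$.

**One level.** Fix templates and views attaining $R_j(y,\varepsilon)$. The view of a window $W$ gives an affine bijection $\phi_W:W\to V_W\subseteq[0,1]$ with $|V_W|\ge1/4$. The interval $V_W$ contains one of $1/4,1/2,3/4$. Define the *class* of $W$ to be its template together with one such point. There are at most $3R$ classes.

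Give each window an independent exponential clock of rate $\lambda_W=1/|V_W|\in[1,4]$. For $x\in W$, put $u=\phi_W(x)$. Among the windows of the same class whose intervals $V$ contain $u$, let $W^*$ have the earliest clock. Set

$$S_j(x)=\phi_{W^*}^{-1}(u).$$

Condition on the class and the coordinate $u$ of a uniform point $X$. Its window is distributed among those covering $u$ with probabilities proportional to $\lambda_W$. The winner $W^*$ has the same distribution. Hence $S_j(X)$ is uniform, over the randomness of both $X$ and the clocks.

Both $y(X)$ and $y(S_j(X))$ are within $\varepsilon$ in mean of the same template value at $u$. Consequently,

$$\mathbb P\big(y(S_j(X))\ne y(X)\big)\le\varepsilon.\tag{5}$$

**Few windows win.** Fix a class and one side of its common point. Order its windows by how far $V_W$ extends on that side, longest first. The windows covering any $u$ on that side form a prefix of this order. A winner must therefore have an earlier clock than all its predecessors. For the $i$th window this has probability at most $4/i$. Thus the coordinate axis splits into $O(L)$ intervals in expectation, each with a single winner.

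It follows that the set $\mathcal W_j$ of all winners has expected size $O(RL)$. Also, $S_j$ has $O(L)$ expected pieces on any fixed window. Its slopes have magnitude $|V_W|/|V_{W^*}|\le4$.

**Composition.** Put $\mathcal W_0=\{[0,1]\}$. Let $\Phi_j$ be the restriction of $S_j$ to the halves of the windows in $\mathcal W_{j-1}$. These cover every possible value of $x_{j-1}$. Add a last layer that returns $(1+y)/2$ on each window of $\mathcal W_L$ where $y$ is constant, and zero on the other windows of $\mathcal W_L$. By independence of the levels, this routing has $\mathbb EP=O(RL^3)$ pieces.

Every $x_j$ is uniform and independent of the later maps. By Eq. (5), the routing gives the wrong label with probability at most $L\varepsilon+K2^{-L}\le3r/8$. Each layer has at most $2\cdot4^L$ pieces, even before restriction. With $\gamma=r/(64(L+1)4^L)$, the input fails to be $\gamma$-clear with probability at most $r/8$.

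The expected mass of wrong or unclear inputs is therefore at most $r/2$. By Markov's inequality, it exceeds $3r/4$ with probability at most $2/3$, while $P>4\mathbb EP$ with probability at most $1/4$. Fix clocks for which neither happens.

Lemma 1 gives a chain of cost $O(RL^4)$ and risk at most $3r/4+\nu/2\le r$. The quantities $P$, $4^{L+1}$ and $1/\gamma$ are polynomial in $K/r$. The lemma's noise condition therefore holds for $0\le\nu\le(r/K)^{c_0}$. □

## B PROOF FOR SMOOTHLY VARYING REGIONS

We first record a comparison that is also used in Section C.

**Lemma 2** (Matching two windows)**.** *Suppose $W_1,W_2$ have views $g\circ\phi_1,g\circ\phi_2$ with $L^1$ errors $e_1,e_2$. Suppose $|\phi_1-\phi_2|\le\delta\le1/100$ at both endpoints. Then $\theta=\phi_2^{-1}\circ\phi_1$ satisfies $|\theta(u)-u|\le4\delta$ on $[0,1]$, and*

$$\int_{4\delta}^{1-4\delta}|y_{W_1}-y_{W_2}\circ\theta|\le e_1+e_2+O(\delta).$$

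*Proof.* The first claim follows from the lower bound on the slope of $\phi_2$. It implies that $\theta$ has slope within $8\delta$ of one. Insert $g\circ\phi_1=g\circ\phi_2\circ\theta$ and change variables. □

*Proof of Theorem 2.* By Theorem 1, it suffices to estimate the reuse number. Let $\ell$ be the window length, and let $A$ be a large constant depending on $\chi$.

**Upper bound.** If $\ell\le A/K$, each window has $O(1)$ sign changes. Rounding their positions gives $\varepsilon^{-O(1)}$ templates. If $\ell\ge1/A$, there are $O(1)$ windows.

For the remaining lengths, extend $\chi$ to a $C^3$ map slightly beyond $[0,1]$, keeping $\kappa$ constant in case (i). Extend $y_K$ accordingly. For $\ell\le\Delta\le1/A$, divide the windows into $O(1/\Delta)$ consecutive groups of diameter at most $\Delta$. In each group choose a window $W_1$. Use as template the restriction of $y_K$ to the concentric interval of length $3\ell$.

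Let a window $W$ of this group start at $\chi(s_0)$. Choose $s_1\in s_0+(2/K)\mathbb Z$ within $1/K$ of the parameter at which $W_1$ starts. Then $|s_1-s_0|=O(\Delta)$. Let $\theta$ be the affine map sending $\chi(s_0)$ to $\chi(s_1)$ with slope $\chi'(s_1)/\chi'(s_0)$. For large $A$, the interval $\theta(W)$ lies in the template interval and has length at least $3\ell/4$. It therefore defines a view.

The identity

$$\chi(s+u)-\chi(s)=\chi'(s)\int_0^u\exp\Big(\int_0^v\kappa(s+w)\,dw\Big)dv$$

gives $\theta(\chi(s_0+u))=\chi(s_1+u+e(u))$ on $W$, where $|e(u)|=O(\ell^2\Delta\|\kappa'\|_\infty)$. Since $K(s_1-s_0)$ is even, the labels can differ only where $K(s_0+u)$ is within $K|e(u)|$ of an integer. The view has error $O(K\ell^2\Delta\|\kappa'\|_\infty)$.

Take $\Delta\le1/A$ as large as the error budget $\varepsilon$ permits. If this is less than $\ell$, use one template per window. We obtain

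$$R_j(y_K,\varepsilon)=O\big(\min\{1/\ell,\ 1+K\ell^2\|\kappa'\|_\infty/\varepsilon\}\big).$$

This is $O(1)$ in case (i) and $O((K/\varepsilon)^{1/3})$ in case (ii). Setting $\varepsilon=r/(4L)$ proves both upper bounds.

**Lower bound.** Fix a small absolute constant $\beta$. Constants in $O(\beta)$ are absolute. Since $\kappa$ is not constant, there is an interval $I$ on which $|\kappa'|\ge c_1>0$ and $\chi'$ varies by a factor of at most $1+\beta$. Take the dyadic length $\ell\in(K^{-1/3}/2,K^{-1/3}]$.

Consider $R$ templates with mean error at most $3r_0$. For small $r_0$, at least $\Omega(1/\ell)$ windows inside $\chi(I)$ have error at most $\beta$. Group them by template and by the endpoints of their views, rounded to multiples of $\beta$. There are $O(R)$ groups. We show that two windows in one group are within distance $O(\ell)$. This gives $R=\Omega(K^{1/3})$.

Lemma 2 provides an affine map $\theta$, of slope $1+O(\beta)$, from a subinterval $\chi(S)$ of the first window into the second. Here $|S|=\Theta(\ell)$, and the labels agree on all but an $O(\beta)$ fraction of $\chi(S)$. Define $v$ on $S$ by $\theta(\chi(s))=\chi(s+v(s))$. Differentiation gives $|v'|=O(\beta)$ and

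$$\frac{v''}{1+v'}=\kappa(s)-\kappa(s+v)-\kappa(s+v)\,v'.\tag{6}$$

For constant $w$, the functions $\operatorname{sq}(t)$ and $\operatorname{sq}(t+w)$ disagree on a fraction $\operatorname{dist}(w,2\mathbb Z)$ of any unit interval. On a parameter interval of length $1/K$, the quantity $Kv$ varies by $O(\beta)$. Agreement of the labels thus forces the mean of $\operatorname{dist}(Kv,2\mathbb Z)$ over $S$ to be $O(\beta)$. Hence, for small $\beta$ and large $K$,

$$\Big|\int_Se^{i\pi Kv(s)}ds\Big|\ge|S|/2.\tag{7}$$

Suppose $\Delta:=\min_S|v|\ge A\ell$. Then $|v|\le2\Delta$ on $S$. Put $m=\max_S|v'|$, and consider two cases.

If $m\le c_1\Delta/(2\|\kappa\|_\infty)$, Eq. (6) gives $|v''|\ge c_1\Delta/4$. Van der Corput's lemma states that $|\int e^{i\psi}|\le8\lambda^{-1/2}$ over any interval on which $|\psi''|\ge\lambda$ (Stein, 1993, Ch. VIII). The integral is therefore $O((K\Delta)^{-1/2})=O(\ell/\sqrt A)$.

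Otherwise, Eq. (6) gives $|v''|=O(m)$, so $|v'|\ge m/2$ throughout the short interval $S$. Integration by parts bounds the integral by $O(1/(Km))=O(\ell^2)$.

Both cases contradict Eq. (7) when $A$ and $K$ are large. Hence $\Delta<A\ell$, as required. □

## C PROOFS FOR STRUCTURAL DISCOVERY

### C.1 Recovering a chain

*Proof of Theorem 3.* By Theorem 1, $O(N)$ templates achieve mean error $3r$ at every level. Only levels up to $L$ are used, so we may assume $N\le2^L$. Set $\delta=\varepsilon/(100L)$ and $m=\lceil N/\delta^3\rceil$.

**Algorithm.** We build finite sets $\mathcal H_j$ of $\{-1,1\}$-valued functions on $[0,1]$. Start with $\mathcal H_L=\{-1,1\}$. For $j=L-1,\dots,0$, draw $m$ independent uniform windows of level $j$.

Fit each half of each drawn window $W$ by the member of $\mathcal H_{j+1}$ with the fewest errors on $s$ fresh uniform points. Concatenate the two fits into a function $g_W$ on $[0,1]$, and extend it by $1$ outside.

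Let $\mathcal H_j$ contain the two constants and all functions $g_W\circ\theta$. Here $\theta$ is affine, and $\theta(0)$ and $\theta(1)-1$ are multiples of $\delta/K$ of magnitude at most $5\delta$. The final hypothesis is the first fit $g_{[0,1]}$ at level zero.

Since $\log|\mathcal H_j|=O(L)$, Hoeffding's inequality shows that $s=O(L/\delta^2)$ makes each fit optimal within expected $L^1$ error $\delta$. The label count is $2Lms=O(NL^7\varepsilon^{-5})$, and the running time is polynomial in $K/\varepsilon$.

**Error.** Let $e_j$ be the expected $L^1$ distance from $y_W$ to $\mathcal H_j$, for an independent uniform window $W$ of level $j$. Then $e_L\le2\varepsilon$. The fit of a uniform window of level $j<L$ has expected error at most $e_{j+1}+\delta$.

Group the windows by template and by the endpoints of their views, rounded to multiples of $\delta$. There are $O(N/\delta^2)$ groups. If their masses are $\mu_a$, the group of $W$ contains no drawn window with probability $\sum_a\mu_a(1-\mu_a)^m=O(\delta)$.

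Otherwise, let $W'$ be the first drawn window in that group. Its law is dominated by the uniform law, and its choice is independent of the fitting data. Apply Lemma 2 to $W,W'$, and round $\theta$ to the permitted grid. Rounding changes $y_{W'}\circ\theta$ by $O(\delta)$ in $L^1$, because $y_{W'}$ has at most $K$ jumps. Replacing $y_{W'}$ by $g_{W'}$ now gives

$$e_j\le e_{j+1}+6r+O(\delta).$$

The final hypothesis therefore has expected misclassification probability at most $3rL+O(\varepsilon)$.

**Implementation.** At each level, divide $[0,1]$ into $m+2$ equal slots, for the fits and the two constants. First map the input onto the slot of $g_{[0,1]}$. Then route each half of a slot to the slot of its chosen fit, using $\theta$. Route portions with a constant value to the center of the corresponding constant slot. The last layer reads off that constant.

Each slot has at most six pieces. After the first layer, every nonzero slope lies in $[1,4]$. After $j$ further layers, the input thus splits into at most $6^j$ intervals. On each, the state is either the center of a constant slot, or an affine map into one slot with slope at least $1/(m+2)$.

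The inputs that are not $\gamma$-clear therefore have mass $O(6^Lm\gamma)$. This is at most $\varepsilon$ for some $\gamma$ with $\log(1/\gamma)=O(L)$. Lemma 1, with $P=O(mL)$, gives the stated chain. □

### C.2 A normal form for the comparison classes

In the rest of Section C, constants may depend on $d$, and $\varepsilon<1/2$. Moving each query to a uniform point of its grid cell replaces $h$ by $h_M$. A classifier with mean prediction $c$ has error $(1-\langle h,c\rangle)/2$, so this changes each error by at most $\|h-h_M\|_1/2$. We may therefore assume $h=h_M$.

A *hierarchy* with parameters $(J,A,N)$ consists of families of cubes $\mathcal P_0=\{[0,1]^d\},\mathcal P_1,\dots,\mathcal P_J$ with the following properties.

- Cubes may have any orientation. Those in one family have disjoint interiors.
- Each cube of $\mathcal P_{j+1}$ lies in a parent in $\mathcal P_j$, and each parent has at most $A$ children.
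- Each cube has one of $N$ colors and a *chart*, which is a similarity from $[0,1]^d$ onto it.
- Cubes of the same generation and color have identical children when read in their charts, including the children's charts and colors.

A *score* of the hierarchy takes values in $[-1,1]$, is constant on each color of $\mathcal P_J$, and vanishes elsewhere.

**Lemma 3** (Normal form)**.** *Let $c$ be the mean prediction of a member of class (a), (b) or (c). Put $J=\lceil\log(M/\varepsilon)\rceil$. There is a hierarchy with $A=\operatorname{poly}(J/\varepsilon)$ and $N=N_0\operatorname{poly}(J/\varepsilon)$, and a score $f$, such that $\langle h,f\rangle\ge\langle h,c\rangle-O(\varepsilon)$.*

*Proof.* Put $\delta=\varepsilon/J$. Draw all noises, and treat the readout as a last stage with one knot or hyperplane.

A cube has the *live* color $(t,Q)$ if the first $t$ stages map it by a similarity onto the dyadic cube $Q$. Its chart is pulled back from the standard chart of $Q$. The root has color $(0,[0,1]^d)$.

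To form its children, follow $Q$ until its image is first cut by a knot or hyperplane of the next stage. If that image has side $\sigma$, take the dyadic cubes of side in $(\delta\sigma/2,\delta\sigma]$ that lie inside it and are not cut. Their preimages are the children. There are $O(\delta^{-d})$ of them, and they cover all but an $O(\delta)$ fraction of the parent.

If no cut occurs, the prediction is constant on the cube. The cube then becomes its own only child, with a *terminal* color $\pm1$ that persists in later generations.

Small images are treated separately.

- In class (a), stop at a collapse as in Section A.1, with threshold $\delta\nu$. Make the cube terminal, using the prediction at its center. The total variation argument of that section changes the mean prediction at each input by at most $\delta$.
- In class (b), do the same with threshold $\delta2^{-n}$.
- In class (c), give the cube no children if it is cut with $\sigma<\delta/(n\rho)$. Its points then come within $O(\delta/(n\rho))$ of one of $n+1$ hyperplanes. By the density bound, all such points have total mass $O(\delta)$.

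In classes (a) and (b), each knot and dyadic scale contribute $O(1/\delta)$ colors. There are $O(\log(1/(\delta\nu)))$ and $O(n+\log(1/\delta))$ scales, respectively. In class (c), each stage contributes $O((n\rho/\delta^2)^d)$ colors. This bounds $N$.

Let $f$ equal the terminal value on terminal cubes of $\mathcal P_J$, and the average prediction on live ones. This depends only on the color. Live cubes of $\mathcal P_J$ have side at most $2^{-J}\le\varepsilon/M$. Those on which $h$ is not constant therefore have total volume $O(\varepsilon)$, and averaging changes the correlation by $O(\varepsilon)$. The uncovered volume is $O(J\delta)=O(\varepsilon)$.

The claimed inequality thus holds in expectation over the noises, and hence for some realization. □

### C.3 Regression against an unknown hierarchy

The learner never identifies the hierarchy. It fits each window with copies of fits made for other windows, and repeats until these copies rarely help.

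**Lemma 4** (Regression)**.** *Let $H:[0,1]^d\to[-1,1]$ be constant on grid cells of side $1/M$, and accessible through independent unbiased samples in $[-1,1]$. Given $(J,A,N)$ and $0<\alpha<1$, an algorithm uses $N\operatorname{poly}(J,A,1/\alpha,\log(MN))$ samples at points chosen in advance. It runs in time $\operatorname{poly}(M,N,J,A,1/\alpha)$ and returns a grid function $g$ with values in $[-1,1]$. For every fixed score $f$ of a hierarchy with these parameters,*

$$\mathbb E\big(\|H-g\|_2^2-\|H-f\|_2^2\big)_+\le\alpha.$$

*Proof.* Let $\beta$ be a small constant multiple of $\alpha/(A(J+1))$. Use a fine grid of side $1/M'$, where $M'\in[M/\beta,2M/\beta)$ is a power of two.

**Windows and atoms.** Here a *window* is an axis-parallel subcube of $[0,1]^d$ of side $2^{1-i}$, with corners in $2^{-i}\mathbb Z^d$, where $1\le i\le\log M'$. Each point lies in $O(\log M')$ windows. Call a cube in $[0,1]^d$ *large* if its side is at least $1/M'$. Every large cube $Q$ lies in a window $W(Q)$ of volume $O(|Q|)$.

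A *dictionary* is a set of fine-grid functions bounded by one. Its *atoms* in a window $W$ are the functions $\pm\mathbf 1_Q\,(\varphi\circ\theta)$. Here $\varphi$ is in the dictionary, $Q\subseteq W$ is any cube, and $\theta$ is a similarity from $Q$ onto a large cube.

For each $\varphi$, these atoms have a computable $L^1$ net of radius $\beta(M')^{-d}$ and size $\operatorname{poly}(M')$. To obtain it, replace atoms on cubes of side below $\beta/M'$ by zero. For the others, round the coefficients of the two charts to precision $\mu$, and restrict to $W$. Rounding changes the atom only near the boundary of $Q$ and near preimages of grid hyperplanes. That set has volume $\operatorname{poly}(M')\mu$, so an inverse-polynomial $\mu$ suffices.

Average the net elements over fine cells. This preserves their correlations with all fine-grid functions.

**Algorithm.** Each window $W$ has a fit $u_W$, initially zero and always zero outside $W$. A *pass* repeats the following step. Using fresh samples from $W$, estimate $\langle H-u_W,a\rangle/|W|$ to accuracy $\beta$ for every net element $a$. If some estimate is at least $2\beta$, replace $u_W$ by $\operatorname{clip}(u_W+\beta a)$. Otherwise end the pass.

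With accurate estimates, each update lowers the mean squared error on $W$ by at least $\beta^2$. A window therefore has at most $\beta^{-2}$ updates over all passes. We forbid any further updates.

Start with the dictionary $\mathcal D_1=\{1\}$. Let $u_W^k$ be the fit after the $k$th pass, which uses $\mathcal D_k$. Draw $m=\lceil N/\beta^2\rceil$ fresh uniform points. Form $\mathcal D_{k+1}$ by adding $u_W^k$ for every window containing one of these points. With $T=\lceil\beta^{-3}\rceil$, return $u_{[0,1]^d}^{T+1}$, averaged over the original grid cells. This averaging cannot increase the error.

Only the whole cube and the $O(Tm\log M')$ selected windows are actually fitted. Each needs $O(T)$ batches of samples, which can be requested in advance. This gives the resource bounds. For the analysis, imagine that every window is fitted. Batches of size $O(\beta^{-2}\log(M'N))$ make all estimates accurate with probability at least $1-\beta$. On this event,

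$$|\langle H-u_W^k,a\rangle|\le4\beta|W|\quad\text{for every atom $a$ of $\mathcal D_k$ in $W$.}\tag{8}$$

**Telescoping along the hierarchy.** Let $V_j$ be the space of functions that vanish outside $\bigcup\mathcal P_j$ and agree, in charts, on cubes of equal color. The definition of a hierarchy gives $V_{j+1}\subseteq V_j$ and $f\in V_J$. The orthogonal projection $E_j$ onto $V_j$ averages over cubes of each color, with weights proportional to volume.

Fix a round $k\le T$. Define $u_j$ to be $u^k_{W(Q)}$ on each large $Q\in\mathcal P_j$, the mean of $H$ on each small one, and zero elsewhere. Put $g_j=E_ju_j$ and $g_{J+1}=f$. Then $g_0=u^k_{[0,1]^d}$. Since $g_j-g_{j+1}\in V_j$ and $u_j-g_j\perp V_j$,

$$\|H-g_j\|_2^2-\|H-g_{j+1}\|_2^2\le2\,|\langle H-u_j,\ g_j-g_{j+1}\rangle|.\tag{9}$$

Define $\tilde g_j$ like $g_j$, but average over the cubes containing the $m$ points of round $k$, counted with multiplicity. Use zero for unsampled colors, and set $\tilde g_{J+1}=f$. These points are independent of the fits $u_W^k$. If color $a$ has mass $\mu_a$ and receives $n_a$ points, then

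$$\mathbb E\|g_j-\tilde g_j\|_2^2\le\sum_a\mu_a\,\mathbb E\frac2{n_a+1}\le\frac{2N}m\le2\beta^2.\tag{10}$$

On each cube of $\mathcal P_j$, the function $\tilde g_j$ is a convex combination of atoms of $\mathcal D_{k+1}$. Indeed, a sampled large cube $Q'$ puts $u^k_{W(Q')}$ in that dictionary, and a sampled small cube contributes a constant. The same holds for $f$ on each cube of $\mathcal P_J$.

Call a large cube $Q\in\mathcal P_j$ *stable* if $u_{W(Q)}^{k+1}=u_{W(Q)}^k$. Applying Eq. (8) at round $k+1$ to a stable cube and its children gives

$$\Big|\int_Q(H-u_j)(\tilde g_j-\tilde g_{j+1})\Big|\le4\beta(A+1)|W(Q)|=O(A\beta|Q|).$$

On a small cube, $H-u_j$ vanishes unless the cube crosses a hyperplane of the original grid. Such cubes have total volume $O(\beta)$. Let $U_{j,k}$ be the volume of the unstable large cubes of $\mathcal P_j$. The bound on updates gives $\sum_kU_{j,k}\le\beta^{-2}$.

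Summing Eq. (9) now yields

$$\|H-u^k_{[0,1]^d}\|_2^2-\|H-f\|_2^2\le\sum_{j=0}^JO\big(A\beta+U_{j,k}+\|g_j-\tilde g_j\|_2\big).$$

The final fit is at least as good as the fit of every round. Average the right side over $k\le T$ and use Eq. (10). Its expectation is $O((J+1)A\beta)$. Inaccurate estimates contribute another $O(\beta)$. The choice of $\beta$ completes the proof. □

### C.4 From regression to classification

*Proof of Theorem 4.* Apply Lemma 3 to a classifier within $\varepsilon$ of the infimum, and let $f$ be the resulting score. Put $\tau=\varepsilon^2/8$. Maintain a grid function $p$ with values in $[-1,1]$, initially zero.

In each iteration, run Lemma 4 on $H=(h-p)/2$ with fresh samples, obtaining $g$. Estimate $\langle h-p,w\rangle$ to accuracy $\tau$ for $w=g$ and $w=-\operatorname{sign}p$. If an estimate is at least $2\tau$, replace $p$ by $\operatorname{clip}(p+\tau w)$. Otherwise return $\operatorname{sign}p$. With accurate estimates, each update lowers $\|h-p\|_2^2$ by at least $\tau^2$, so there are $O(\varepsilon^{-4})$ iterations.

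Suppose $\langle h-p,f\rangle\ge2\varepsilon$. The score $\varepsilon f$ then satisfies $\|H-\varepsilon f\|_2^2\le\|H\|_2^2-\varepsilon^2$. Except with probability $2\alpha/\varepsilon^2$, Lemma 4 gives $\|H-g\|_2^2\le\|H\|_2^2-\varepsilon^2/2$. Hence $\langle h-p,g\rangle\ge4\tau$, and the algorithm does not stop.

Take $\alpha$ to be a small multiple of $\varepsilon^6$. With probability at least $9/10$, no regression call or estimate fails. At termination we then have $\langle h-p,f\rangle<2\varepsilon$ and $\langle h-p,\operatorname{sign}p\rangle\ge-3\tau$. Therefore

$$\langle h,\operatorname{sign}p\rangle\ge\int|p|-3\tau\ge\langle p,f\rangle-3\tau\ge\langle h,f\rangle-3\varepsilon.$$

Rescaling $\varepsilon$ proves the error bound. The resource bounds follow from Lemmas 3 and 4. No query location depends on an observed label. □

## D RELATION TO PRIOR WORK

**Architectural cost.** The module catalog, the noisy readout and Eq. (2) come from Anonymous (2027). That paper obtains an exact cost for dyadic targets, where its formula is sharper than Theorem 1. Its conservation identity and its discussion of merging equivalent histories motivated our random folding argument.

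**Self-similarity and depth.** Telgarsky (2016) and Daubechies et al. (2022) show that repeated structure suffices for savings from depth. Recent constructions include those of Bolorkhuu and Gantumur (2026) and Elbrächter and Petersen (2026). Huang and Zhang (2026) prove rigidity for series built from iterates of one piecewise-linear map. DeVore et al. (2021) discuss the broader problem of describing which functions deep networks approximate well. We know of no earlier two-sided description, for every target, of the cost of scalar chains with independently chosen modules.

**Compression and dynamics.** The closest analogue of Theorem 1 concerns lossless string compression. Substring complexity determines dictionary-compressed size up to logarithms (Kociumaka et al., 2019). Our knots play the role of string attractors (Kempa and Prezza, 2018), and our representatives resemble block trees (Belazzougui et al., 2021). Here copies may be rescaled and inexact, so the proof must also control scales and the probability mass sent to each representative. Affine matching of blocks is the basis of fractal coding (Jacquin, 1992). Following intervals until they are cut goes back to Hofbauer (1979). The clock selection is a form of correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002).

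**Learning with queries.** Gopalan et al. (2012) learn branching programs from sampled prefixes, with the subdivision of the input known in advance. In our setting that subdivision and its alignments are unknown. Fici et al. (2020) reconstruct compressible strings from exact substring queries. Diakonikolas et al. (2023) obtain agnostic query learners from low-dimensional structure. Lemma 4 uses matching pursuit (Mallat and Zhang, 1993) and Maurey's sampling argument (Pisier, 1981). Section C.4 is a standard form of agnostic boosting (Feldman, 2010; Gopalan et al., 2023).

## E DISCUSSION AND LIMITATIONS

The two sides of Eq. (3) use accuracies that differ by a logarithmic factor. They give a sharp cost exponent when the reuse number is stable under that change, as in Theorem 2. Without internal noise, our lower bound is only of square-root order in the reuse number. In particular, for $\nu=0$ we place the exponent in Theorem 2(ii) only between $1/6$ and $1/3$.

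Theorems 1–3 concern deterministic labels and uniform inputs. If input density times $|h|$ lies between two positive constants, excess risk is within those constants of the risk against the Bayes labels, and Theorem 1 transfers. Confidence that vanishes on large sets is covered only by Theorem 4.

The learners choose their sample locations. Their running time is polynomial in the resolution, which may be exponential in the depth of the best classifier. We have not optimized the polynomial factors.

Finally, the reuse law depends on having a scalar state. On one-dimensional inputs, ReLU networks of width ten already approximate arbitrary ReLU networks with polynomial overhead (Vardi et al., 2022). An analogous law at that width would have to describe general computation.
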